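\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Col}{\mathcal{C}}
\newcommand{\law}{\overset{\mathcal{L}}{\longrightarrow}}

\begin{document}

\title{Divergence tests in loglinear models with linear constraints:\\
a short proof through an exact formula for the residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Mart\'{\i}n and Pardo on
$\phi$-divergence tests for nested loglinear models with linear constraints
(LMLC), under Poisson, multinomial and product-multinomial sampling. The
residual of a minimum $\phi$-divergence fit is shown to be exactly an oblique
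projection of the sampling error. The expansion of the estimator, the
chi-square limits and the joint asymptotic independence of successive tests all
follow from this formula. The only results taken for granted are elementary
calculus, including Lagrange's multiplier rule, and the central limit theorem
with the usual rules for convergence in law.
\end{abstract}

\section{Introduction\label{Sec1}}

Let $n=(n_1,\dots,n_k)^T$ be the counts of a contingency table and let $m$ be
their mean vector. An LMLC imposes two conditions on $m$,
\[
\log m=X\theta\qquad\text{and}\qquad L^Tm=d .
\]
The design matrix $X$ has $t$ columns. The matrix $L$ has $c$ columns for the
totals fixed by the sampling plan, and $r$ more for the hypothesis under study.

Haber and Brown \cite{HB} fitted these models by maximum likelihood. Cressie
and Pardo \cite{CP} brought $\phi$-divergences to loglinear modeling, and linear
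constraints were added, for multinomial data, by Pardo and Men\'endez \cite{PM}
and by Mart\'{\i}n and Pardo \cite{MP08}. Later, Mart\'{\i}n and Pardo \cite{MP}
treated the three sampling plans together. Their main theorem concerns two
nested models $M_{b+1}\subset M_b$. If the smaller one is true, the divergence
statistics that compare the two fits are asymptotically chi-square with
$t_b-t_{b+1}+r_{b+1}-r_b$ degrees of freedom. Their proof starts from an
expansion of the estimator of $\theta$, for which the reader is sent to the
method of \cite{MP08} (see also Pardo et al.\ \cite{PPZ}). It then computes
covariance matrices, checks that they are idempotent and takes traces.

There are two established routes to results of this kind. Aitchison and Silvey
\cite{AS}, followed for contingency tables by Lang \cite{L96,L04}, linearize a
joint system for the estimator and the multipliers, control the remainders and
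invert a bordered matrix. The geometric route of Chernoff \cite{Ch} and Birch
\cite{Bi} (see also van der Vaart \cite[Chapter 16]{vdV}) first obtains a rate
of convergence, then shows that the model and its tangent space approximate
each other, and finally compares the minima over the two sets.

Here, once consistency is known, those steps are replaced by the solution of
one linear system with no remainder term. We take the cell means as
coordinates. Both the divergence and the equations of the model are then sums
of functions of a single cell, so that all the nonlinearity can be absorbed
into diagonal weights. The multiplier rule places the residual in a subspace,
and the equations of the model determine which point of that subspace it is.

The ingredients are known. Describing a loglinear model by equations rather
than by parameters is the constraint specification of Wedderburn \cite{We},
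Lang and Agresti \cite{LA} and Lang \cite{L96,L04}, whose work is the closest
in method to ours. Exact linearization at intermediate points is a standard
device (see Newey and McFadden \cite{NM}). Projection formulas of the same
shape, with linearized constraints, occur in Neyman \cite{Ne} and in the
iteration of \cite{AS} (see Evans and Forcina \cite{EF}). The last step of our
proof is the classical orthogonal decomposition of the analysis of variance.
What this paper contributes is their combination into the identity
(\ref{exact}), valid for every $\phi$, and the resulting proof.

Section \ref{Sec2} fixes the notation and rewrites an LMLC as a system of
equations. Section \ref{Sec3} proves the identity and deduces the behavior of
the estimator. Section \ref{Sec4} deals with goodness-of-fit and with nested
hypotheses; the main theorem is Theorem \ref{ThMain}. Section \ref{Sec5}
illustrates it with marginal homogeneity.

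\section{Notation and definitions\label{Sec2}}

We write $\Col(A)$ for the column space of a matrix $A$, $\Delta_a$ for the
diagonal matrix with diagonal $a$, and $\|\cdot\|$ for the Euclidean norm.
Logarithms of vectors are taken cell by cell. A matrix may have no columns, in
which case its column space is $\{0\}$.

As in \cite{MP}, the true mean is $N\mu$, where $N\to\infty$ and $\mu$ is a
fixed vector with positive entries that sum to one. We put $p=n/N$ and
$\Delta=\Delta_\mu$. If $c=0$, the counts are independent Poisson variables and
$X_0$ denotes the matrix with no columns. If $c\geq1$, the cells are
partitioned into $c$ subtables, whose indicator vectors are the columns of
$X_0$, and the Poisson counts are conditioned on the prefixed totals
$X_0^Tn=NX_0^T\mu$. The subtables are then independent multinomial vectors.

Let $Q_0$ be the orthogonal projector on the $c$-dimensional space
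$V_0=\Col(\Delta^{1/2}X_0)$. The central limit theorem for Poisson and
multinomial vectors says that
\begin{equation}
z_N\equiv\sqrt N\,\Delta^{-1/2}(p-\mu)\law(I_k-Q_0)Z,
\qquad Z\sim\mathcal N(0,I_k).\label{clt}
\end{equation}
In particular, $p\to\mu$ in probability.

\begin{definition}\label{DefLMLC}
Let $X$ and $L=(X_0,C)$ be $k\times t$ and $k\times(c+r)$ matrices of full
column rank, and let $d$ be a vector whose first $c$ entries are the prefixed
totals. The associated LMLC consists of the vectors $m(\theta)=\exp(X\theta)$
with $\theta\in\Theta=\{\theta\in\mathbb R^t:L^Tm(\theta)=d\}$. It is
\emph{true} if, for each $N$, $N\mu=m(\theta_0)$ for some $\theta_0\in\Theta$.
It is \emph{regular} if $B=X^T\Delta L$ has rank $c+r$.
\end{definition}

Regularity is assumed tacitly in \cite{MP}, where the inverse of
$B^T(X^T\Delta X)^{-1}B$ is used for every model considered. Section \ref{Sec5}
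shows that it cannot be dropped.

Let the columns of $Y$ be a basis of $\Col(X)^\perp$. If the model is true, a
vector $Nq$ belongs to it exactly when $q$ belongs to
\begin{equation}
M=\{q\in(0,\infty)^k:\ Y^T(\log q-\log\mu)=0,\ \ L^T(q-\mu)=0\}.\label{M}
\end{equation}
We identify the model with this set. The gradients of its equations are the
columns of
\[
G(q)=(\Delta_q^{-1}Y,\ L).
\]
For a regular model $G(\mu)$ has full column rank: multiplying
$\Delta^{-1}Yu+Lv=0$ by $X^T\Delta$ gives $Bv=0$, so $v=0$, and then $u=0$.
Hence the space
\begin{equation}
V=\Col(\Delta^{1/2}G(\mu))=\Delta^{-1/2}\Col(X)^\perp+\Delta^{1/2}\Col(L)
\quad\text{has dimension }k-t+c+r,\label{V}
\end{equation}
and it contains $V_0$. We denote the orthogonal projector on $V$ by $Q$.

Finally, $\Phi$ is the class of convex differentiable functions
$\phi:[0,\infty)\to\mathbb R\cup\{\infty\}$ with $\phi(1)=\phi'(1)=0$ and
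$\phi''(1)>0$, and
\[
D_\phi(a,b)=\sum_{i=1}^k b_i\,\phi(a_i/b_i).
\]
Multiplying $\phi$ by a positive constant changes none of the estimators or
statistics below. In all proofs we therefore take $\phi''(1)=1$, so that, as
$x\to1$,
\begin{equation}
\phi'(x)=(1+o(1))(x-1),\qquad\phi(x)=\tfrac12(1+o(1))(x-1)^2.\label{phi}
\end{equation}

\section{The minimum $\phi$-divergence estimator\label{Sec3}}

Throughout this section the model is true and regular, and $\phi\in\Phi$.

\begin{definition}
A minimum $\phi$-divergence estimator $\widehat\theta^{\phi}$ is any minimizer
of $D_\phi(n,m(\theta))$ over $\Theta$. Since $D_\phi(Na,Nb)=ND_\phi(a,b)$, this
means that $q=m(\widehat\theta^{\phi})/N$ minimizes $D_\phi(p,\cdot)$ over $M$.
\end{definition}

The counts are discrete, so every choice of minimizer is measurable. If there
is no minimizer, the estimator may be given any value; by the next lemma the
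probability of this event tends to zero. Statements made ``as $p\to\mu$'' are
deterministic and hold for every choice of minimizer.

\begin{lemma}\label{LemCons}
For $p$ near $\mu$ a minimizer $q$ exists, and $q\to\mu$ as $p\to\mu$.
\end{lemma}

\begin{proof}
We have $D_\phi(p,q)=\sum_ip_i\,g(q_i/p_i)$ with $g(y)=y\phi(1/y)$. The function
$g$ is nonnegative and convex, being the perspective of $\phi$, and $g(1)=0$.
Fix a small $\varepsilon>0$. By (\ref{phi}),
$\gamma=\min\{g(1-\varepsilon),g(1+\varepsilon)\}$ is positive. By convexity,
$D_\phi(p,q)\geq\gamma\min_ip_i$ for all $q$ outside the box
$K=\{q:|q_i/p_i-1|\leq\varepsilon\text{ for all }i\}$. On the other hand,
$\mu\in M$ and $D_\phi(p,\mu)\to0$ as $p\to\mu$. So for $p$ near $\mu$, every
point outside $K$ gives a larger divergence than $\mu$ does. The minimum over
$M$ is therefore attained on the compact set $M\cap K$, and only there. Since
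$\varepsilon$ is arbitrarily small, the lemma follows.
\end{proof}

The next theorem is the basis of everything that follows.

\begin{theorem}\label{ThExact}
For $p$ near $\mu$ and any minimizer $q$, there are positive vectors $w$ and
$\xi$, both tending to $\mu$ as $p\to\mu$, such that
\begin{equation}
p-q=\Delta_wG(q)\,\bigl[G(\xi)^T\Delta_wG(q)\bigr]^{-1}G(\xi)^T\,(p-\mu).
\label{exact}
\end{equation}
Consequently, as $p\to\mu$,
\begin{equation}
\Delta^{-1/2}(p-q)=(Q+o(1))\,\Delta^{-1/2}(p-\mu).\label{res}
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{phi}), $x\phi'(x)-\phi(x)=(x-1)\kappa(x)$ for a function $\kappa$ with
$\kappa(x)\to\kappa(1)=1$ as $x\to1$. Hence
\[
-\frac{\partial}{\partial q_i}D_\phi(p,q)=\frac{p_i-q_i}{w_i},
\qquad\text{where }w_i=\frac{q_i}{\kappa(p_i/q_i)}.
\]
For $p$ near $\mu$, Lemma \ref{LemCons} shows that $G(q)$ is close to $G(\mu)$
and so has full column rank. By Lagrange's rule, the gradient of
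$D_\phi(p,\cdot)$ at $q$ lies in $\Col(G(q))$. That is, for some vector
$\lambda$,
\begin{equation}
p-q=\Delta_wG(q)\lambda.\label{one}
\end{equation}
By the mean value theorem, $\log q_i-\log\mu_i=(q_i-\mu_i)/\xi_i$ for some
$\xi_i$ between $\mu_i$ and $q_i$. The equations in (\ref{M}) therefore read
$G(\xi)^T(q-\mu)=0$, or
\begin{equation}
G(\xi)^T(p-q)=G(\xi)^T(p-\mu).\label{two}
\end{equation}
Substituting (\ref{one}) into (\ref{two}) gives
$G(\xi)^T\Delta_wG(q)\,\lambda=G(\xi)^T(p-\mu)$. Since $q$, $w$ and $\xi$ tend
to $\mu$, the matrix of this system tends to the positive definite matrix
$G^T\Delta G$, where $G=G(\mu)$. It is thus invertible for $p$ near $\mu$, and
solving for $\lambda$ proves (\ref{exact}). The matrix in (\ref{exact}) tends
to $\Delta G(G^T\Delta G)^{-1}G^T=\Delta^{1/2}Q\Delta^{-1/2}$, which proves
(\ref{res}).
\end{proof}

Section \ref{Sec4} needs only (\ref{res}). The results of \cite[Section 3]{MP}
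on the parameter, which are the starting point of the argument there, become
a side consequence.

\begin{theorem}\label{ThPar}
Let $F=X^T\Delta X$ and $H=F^{-1}-F^{-1}B(B^TF^{-1}B)^{-1}B^TF^{-1}$. Then

\noindent a) $\widehat\theta^{\phi}=\theta_0+HX^T(p-\mu)+o(\|p-\mu\|)$ as
$p\to\mu$;

\noindent b) as $N\to\infty$,
\[
\sqrt N(\widehat\theta^{\phi}-\theta_0)\law\mathcal N(0,H),\qquad
\frac{m(\widehat\theta^{\phi})-m(\theta_0)}{\sqrt N}\law
\mathcal N(0,\Delta XHX^T\Delta).
\]
\end{theorem}

\begin{proof}
Put $\beta=\widehat\theta^{\phi}-\theta_0$ and $\rho=\|p-\mu\|$. By (\ref{res}),
$q-\mu=O(\rho)$. Since $X\beta=\log q-\log\mu=\Delta_\xi^{-1}(q-\mu)$, we get
\begin{equation}
\Delta X\beta=q-\mu+o(\rho).\label{beta}
\end{equation}
Multiplying (\ref{beta}) by $L^T$ gives $B^T\beta=o(\rho)$, so
$HF\beta=\beta+o(\rho)$. Multiplying (\ref{beta}) by $HX^T$ then gives
$\beta=HX^T(q-\mu)+o(\rho)$. Now $X^TY=0$ and $HB=0$, so $HX^T\Delta^{1/2}$
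vanishes on $V$. By (\ref{res}), $HX^T(p-q)=o(\rho)$, and a) follows.

By a), (\ref{clt}) and $V_0\subset V$, we have
$\sqrt N\beta\law HX^T\Delta^{1/2}Z$. The covariance matrix of this limit is
$HFH=H$, because $B^TH=0$. The second limit in b) follows from (\ref{beta}).
\end{proof}

\section{Test statistics based on $\phi$-divergences\label{Sec4}}

Two facts are used in this section. First, by (\ref{clt}) and (\ref{res}), the
standardized residual of a true and regular model satisfies
\begin{equation}
e\equiv\sqrt N\,\Delta^{-1/2}(p-q)=Qz_N+o_P(1),\label{e}
\end{equation}
whichever function of $\Phi$ is used for the fit. Second, applying (\ref{phi})
in each cell gives, for every $\phi\in\Phi$,
\begin{equation}
\frac{2}{\phi''(1)}D_\phi(a,b)=(1+o(1))\,\|\Delta^{-1/2}(a-b)\|^2
\qquad\text{as }a,b\to\mu.\label{quad}
\end{equation}

\subsection{Goodness-of-fit}

\begin{theorem}\label{ThFit}
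For a true and regular LMLC and any $\phi_1,\phi_2\in\Phi$,
\[
T=\frac{2}{\phi_1''(1)}D_{\phi_1}\bigl(n,m(\widehat\theta^{\phi_2})\bigr)
\law\chi^2_{k-t+r}.
\]
\end{theorem}

\begin{proof}
By (\ref{quad}) and (\ref{e}), $T=\|Qz_N\|^2+o_P(1)$. By (\ref{clt}) this
converges in law to $\|(Q-Q_0)Z\|^2$. The matrix $Q-Q_0$ is the orthogonal
projector on $V\cap V_0^\perp$, which has dimension $k-t+r$ by (\ref{V}).
\end{proof}

\begin{remark}
The arXiv version of \cite[Section 4.1]{MP} prints $k-t+c$ for these degrees
of freedom. This is a misprint: for the saturated multinomial model ($t=k$,
$c=1$, $r=0$), $T$ vanishes whenever all counts are positive. The value $k-t+r$
is the one that agrees with the theorem on nested hypotheses and with the
simulations in that paper.
\end{remark}

\subsection{Nested hypotheses}

\begin{definition}
Let $M_1,\dots,M_s$ be LMLC for the same sampling plan, and mark the objects
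attached to $M_b$ with the subscript $b$. The sequence is \emph{nested} if, for
$b=1,\dots,s-1$, the model $M_{b+1}$ is contained in $M_b$,
\[
\Col(X_{b+1})\subset\Col(X_b),\qquad\Col(L_b)\subset\Col(L_{b+1}),
\]
and $\nu_b=t_b-t_{b+1}+r_{b+1}-r_b$ is positive.
\end{definition}

For $\phi,\phi_1,\phi_2\in\Phi$, the two statistics considered in \cite{MP} for
testing $M_{b+1}$ within $M_b$ are
\begin{align*}
T_b&=\frac{2}{\phi_1''(1)}D_{\phi_1}\bigl(m(\widehat\theta_b^{\phi_2}),
m(\widehat\theta_{b+1}^{\phi_2})\bigr),\\
S_b&=\frac{2}{\phi''(1)}\Bigl(D_\phi\bigl(n,m(\widehat\theta_{b+1}^{\phi})\bigr)
-D_\phi\bigl(n,m(\widehat\theta_b^{\phi})\bigr)\Bigr).
\end{align*}

\begin{theorem}\label{ThMain}
Let $M_1,\dots,M_s$ be a nested sequence of regular LMLC, with $c\geq0$, and
suppose that $M_s$ is true. For all $\phi,\phi_1,\phi_2\in\Phi$ we have
$S_b=T_b+o_P(1)$ for each $b$, and
\[
(T_1,\dots,T_{s-1})\law(W_1,\dots,W_{s-1}),
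\]
where the $W_b$ are mutually independent and $W_b\sim\chi^2_{\nu_b}$.
\end{theorem}

\begin{proof}
By (\ref{V}), shrinking $\Col(X)$ and enlarging $\Col(L)$ both enlarge $V$.
Thus
\[
V_0\subset V_1\subset\dots\subset V_s,\qquad\dim V_{b+1}-\dim V_b=\nu_b
\quad(b\geq1).
\]
For $b\geq1$, the matrix $P_b=Q_{b+1}-Q_b$ is therefore the orthogonal
projector on the $\nu_b$-dimensional space $V_{b+1}\cap V_b^\perp$. These spaces
are orthogonal to each other and to $V_0$.

Since $\sqrt N\Delta^{-1/2}(q_b-q_{b+1})=e_{b+1}-e_b$, formulas (\ref{quad}) and
(\ref{e}) give
\[
T_b=\|Q_{b+1}z_N-Q_bz_N\|^2+o_P(1),\qquad
S_b=\|Q_{b+1}z_N\|^2-\|Q_bz_N\|^2+o_P(1).
\]
By Pythagoras' theorem both are equal to $\|P_bz_N\|^2+o_P(1)$. By (\ref{clt})
and $P_bQ_0=0$, the vectors $P_bz_N$ converge jointly in law to the vectors
$P_bZ$. In an orthonormal basis adapted to the spaces above, the variables
$W_b=\|P_bZ\|^2$ are sums of squares over disjoint sets of $\nu_b$ independent
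standard normal coordinates.
\end{proof}

Applied to two consecutive models, Theorem \ref{ThMain} is the chi-square
theorem of \cite[Section 4.2]{MP}, and it requires only that the smaller of the
two be true. Applied to three, it is the independence theorem given there.
Mutual independence along the whole sequence gives the overall size.

\begin{corollary}
Under the assumptions of Theorem \ref{ThMain}, let the $b$-th test reject when
$T_b$ (or $S_b$) exceeds the quantile of order $(1-\alpha)^{1/(s-1)}$ of
$\chi^2_{\nu_b}$, where $0<\alpha<1$. Then the probability of at least one
rejection tends to $\alpha$.
\end{corollary}

\begin{proof}
The $W_b$ are independent and have continuous distributions, so the
probability of no rejection tends to
$\prod_{b=1}^{s-1}(1-\alpha)^{1/(s-1)}=1-\alpha$.
\end{proof}

\section{Example: Marginal homogeneity\label{Sec5}}

\subsection{Description of the tests}

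Consider an $I\times I$ multinomial table with $I\geq3$ and with $\mu$
symmetric. Let $M_1$ be the saturated model. Let $M_2$ add the $I-1$ constraints
of marginal homogeneity, $m_{a\bullet}=m_{\bullet a}$ for $a<I$. Let $M_3$ keep
these constraints and use the design matrix of quasi-symmetry, which has
$t_3=I(I+1)/2+I-1$ columns. By Caussinus \cite{Ca}, $M_3$ is the model of
symmetry.

In each of the three models $L=XA$ for some matrix $A$. Then
$A^TB=L^T\Delta L$ is invertible, and the model is regular. By Theorem
\ref{ThMain}, $T_1$ and $T_2$ are asymptotically independent chi-square
variables with $I-1$ and $(I-1)(I-2)/2$ degrees of freedom.

Suppose instead that the same constraints are attached to the design matrix of
symmetry. They then hold automatically, so the fit does not change, although
$r$ increases by $I-1$. The formula $k-t+r$ fails for this description, even
though $X$ and $L$ both have full column rank. This is why regularity is needed.

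\subsection{Conclusions}

The main theorem rests on Lemma \ref{LemCons} and on the two linear relations
(\ref{one}) and (\ref{two}). The rate of convergence is a consequence of
(\ref{exact}) rather than a preliminary step. The argument does not pass
through the parameter or the matrix $H$, and it needs no computation of
covariance products or traces. It also shows why the limits are so insensitive
to the choices made. The function $\phi$ affects the matrix in (\ref{exact})
only through vectors that tend to $\mu$, and the sampling plan only removes the
subspace $V_0$, to which every test is orthogonal.

\end{document}
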